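# Conditioning Generative Diffusion Models on Sparse Random Masks

Claude

*Autonomous unpublished manuscript*

### Training-free and in Polynomial Time for Bounded Lipschitz Samplers with Noisy Observations

**Abstract.** A pre-trained diffusion model can be conditioned consistently without retraining, but the general guarantees require an effort that is exponential in the number of conditions. We show that this cost disappears when the conditions are placed at random and are not too dense. Let the sampler be any $\ell$-Lipschitz map from Gaussian noise to $[0,1]^d$, with $\ell\ge1$. Let each coordinate of a sample be observed independently with probability $\varepsilon$, in Gaussian noise of a fixed level $\sigma\le1$. If $\varepsilon\ell^2\le c_\sigma\log^{-5/2}(d/\delta)$, then polynomially many evaluations of the sampler produce a conditional sample with total variation error $\delta$, on average over the mask and the observations. No log-concavity, locality or exact score is needed. The threshold is sharp up to logarithmic factors: for $\varepsilon\le1/2$, $\ell\le\sqrt d$ and $\varepsilon\ell^2\ge\log^7d$, every black-box algorithm needs superpolynomially many evaluations. The proof rests on a weak Poincaré inequality for the conditioned noise.

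# 1 Introduction

Imputation, inpainting and scenario analysis all ask a generative model for samples that agree with some observed coordinates. When the samples are used to assess risk, they must have the correct conditional distribution.

Bockstael [Boc25] gives a training-free method for this task, which reweights guided diffusion bridges [BMS20]. Under assumptions on the weights, its error vanishes as the effort grows. The weights collapse in experiments of moderate dimension, however, and the thesis leaves open how the effort must scale with the dimension. We study this question for randomly placed mask conditions.

## 1.1. Generative Diffusion Models

After a time change, a denoising process is simulated by

$$\widehat Y_{j+1}=\widehat Y_j+\tfrac TM\,b(t_j,\widehat Y_j)+\sqrt{T/M}\,Z_j,\qquad \widehat Y_0=y_0,$$

where $Z=(Z_0,\dots,Z_{M-1})$ is standard Gaussian in $\mathbb R^n$, with $n=Md$. Let $F(Z)$ be $\widehat Y_M$ clipped to $[0,1]^d$. If $b$ is $K$-Lipschitz in space, induction and Cauchy–Schwarz give

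$$|F(z)-F(z')|\le e^{KT}\sqrt{T/M}\sum_j|z_j-z_j'|\le\sqrt T e^{KT}|z-z'|.\tag{1.1}$$

This constant is independent of $d$ and $M$. We use nothing else about the model, so $b$ may be a learned network that is not the score of any distribution. The results apply equally to other Lipschitz generators.

## 1.2. The Cost of Training-free Conditioning

Let $m$ be the number of conditions. Particle methods [Wu+24; Boc25] are consistent. However, importance sampling needs a sample size exponential in the relative entropy between target and proposal [CD18], which can grow linearly in $m$. Polynomial bounds for particle methods assume that a good approximation of Doob's $h$-function is given [Gol+26].

One can also sample in noise space. The guarantee in [Pur+24] assumes that the Markov chain mixes. For a general $L$-Lipschitz log-likelihood, exact sampling costs order $Le^{L^2/8}$ [DF26], and here $L^2$ can be of order $m\ell^2$. For a fixed mask, Gupta et al. [Gup+24] show that inpainting is intractable if one-way functions exist.

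The known polynomial-time results use additional structure:

- measurement noise that is large relative to the tilted covariances of the prior [BH24];
- local log-concavity of the prior [XGP25];
- a dense random design together with a prior with independent coordinates [MW23; CYL24].

To our knowledge, none of them covers a general Lipschitz sampler with a nearly linear number of masked observations.

## 1.3. Research and Contributions

**Definition 1.1** (Problem Statement). *Let $Z\sim\gamma=\mathcal N(0,I_n)$, and let $F:\mathbb R^n\to[0,1]^d$ be $\ell$-Lipschitz in the Euclidean norms, with $\ell\ge1$ and $d\ge2$. Given $Z$, draw $V_i\sim p(\cdot\mid F_i(Z))$ independently, where $p$ is a known observation density. An independent mask $S$ contains each index independently with probability $\varepsilon$. Put $\omega_i=V_i$ for $i\in S$ and $\omega_i=\varnothing$ otherwise. Given $\omega$, the objective is to sample from*

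$$\nu_\omega(\mathrm dz)\propto\prod_{i\in S}p(V_i\mid F_i(z))\,\gamma(\mathrm dz).$$

*The error of an algorithm is the total variation distance between its output law and $\nu_\omega$, averaged over $\omega$.*

For Gaussian $p$, this also samples $Y=F(Z)+\sigma\xi$ under the mask condition $Y_S=V_S$, by adding fresh noise to the unobserved coordinates.

**Contribution 1** (Conditioning in polynomial time). *For Gaussian noise of level $\sigma\in(0,1]$, error $\delta\le1/2$ is attained with $e^{C/\sigma^2}\mathrm{poly}(n,d,\ell,1/\delta)$ expected evaluations of $F$, provided that*

$$\varepsilon\ell^2\le e^{-C/\sigma^2}\log^{-5/2}(d/\delta)$$

*(Theorem 4.1).*

For a diffusion with fixed $K,T,\sigma$ and polynomially small $\delta$, this allows order $d/\log^{5/2}d$ conditions. The target need not be unimodal or close to the prior. For $F_i(z)=\min\{1,|z_i|\}$, it typically has exponentially many modes and relative entropy of order $\varepsilon d$.

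**Contribution 2** (A lower bound that matches up to logarithms). *For Gaussian noise, $\varepsilon\le1/2$, $\ell\le\sqrt d$ and $\varepsilon\ell^2\ge\log^7d$, no algorithm that only evaluates $F$ has polynomial cost for all $F$ (Theorem 5.1).*

Thus the number of random conditions that can be imposed efficiently on every such sampler is $d/\ell^2$, up to logarithmic factors.

## 1.4. Outline

Chapter 2 proves the weak Poincaré inequality. Chapter 3 turns it into an algorithm. Chapter 4 treats mask, frequency and inequality conditions. Chapter 5 contains the lower bound, and Chapter 6 discusses the assumptions.

## 1.5. Preliminaries and Notation

The letters $c,C$ denote absolute positive constants, and $\|\cdot\|_2$ is the $L^2$ norm under the joint law of $(Z,\omega)$. Gradients act on $z$ with the observations held fixed. For a random variable or vector $X$ and $M\ge1$, define the *tail norm*

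$$\|X\|_{[M]}^2=\sup\{\mathbb E[\rho|X|^2]:0\le\rho\le M,\ \mathbb E\rho=1\}.$$

This is the expected shortfall of $|X|^2$. The tail norm is a norm, it increases with $M$, and

$$\mathbb E|X|^2\le\|X\|^2_{[M]}\le M\,\mathbb E|X|^2 .$$

Since $\rho$ may be replaced by $\mathbb E[\rho\mid X]$, the norm depends only on the law of $X$. By Jensen's inequality, conditional expectations do not increase it. For a function of $z$, the tail norm is always taken under $\gamma$.

**Lemma 1.1** (Poincaré inequality in the tail norm). *For Lipschitz $\varphi:\mathbb R^n\to\mathbb R$,*

$$\|\varphi-\gamma(\varphi)\|_{[M]}\le\tfrac\pi2\sqrt{2+2\log M}\;\|\nabla\varphi\|_{[M]}.$$

*Proof.* We use the rotation argument of Maurey and Pisier [Pis86]. Let $Z'$ be an independent copy of $Z$, and put $Z_\theta=Z\sin\theta+Z'\cos\theta$. Then $\varphi(Z)-\gamma(\varphi)$ is the conditional expectation, given $Z$, of

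$$\int_0^{\pi/2}\nabla\varphi(Z_\theta)\cdot\dot Z_\theta\,\mathrm d\theta .$$

Each integrand has the law of $XN$, where $X=|\nabla\varphi(Z)|$ and $N$ is an independent standard normal variable. For $u=2\log M$,

$$\|XN\|_{[M]}^2\le u\|X\|^2_{[M]}+M\,\mathbb EX^2\,\mathbb E(N^2-u)_+\le(u+2)\|X\|_{[M]}^2,$$

because $\mathbb E(N^2-u)_+\le2e^{-u/2}$. □

# 2 A Weak Poincaré Inequality

In this chapter we show that a centered function which varies slowly under $\nu_\omega$ is almost uncorrelated with every function of $Z$ alone. This is weaker than a spectral gap, but it suffices to add conditions one at a time. Section 2.1 states the result, Section 2.2 introduces an expansion in the observed coordinates, and Section 2.3 gives the proof.

## 2.1. Statement

**Assumption 2.1** (Observation density). *The density $p(v\mid x)$, taken with respect to a $\sigma$-finite measure $\mathrm dv$, is positive and continuously differentiable in $x\in[0,1]$. There are $\beta,\Lambda\ge1$ and a function $1\le B(v)\le e^\Lambda$ such that, for all $x,x'\in[0,1]$,*

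$$p(v\mid x)\le B(v)p(v\mid x'),\qquad|\partial_xp(v\mid x)|\le B(v)p(v\mid x'),\qquad\int B(v)^4p(v\mid x)\,\mathrm dv\le\beta .$$

The assumption limits the strength of one observation. It does not limit the information in all observations together.

**Theorem 2.1** (Weak Poincaré inequality). *Let Assumption 2.1 hold, and let $k\ge1$ be an integer with*

$$k^2\beta\Lambda\,\varepsilon\ell^2\le10^{-4}.\tag{2.1}$$

*Let $f(z,\omega)$ be bounded and Lipschitz in $z$, uniformly in $\omega$, with $\mathbb E[f\mid\omega]=0$. Then*

$$\big\|\mathbb E[f\mid Z]\big\|_2\le27\sqrt{k\Lambda}\,\|\nabla f\|_2+2^{1-k}\|f\|_2 .$$

Neither $n$ nor $d$ appears in this bound.

## 2.2. Expansion in the Observed Coordinates

Given $Z$, the $\omega_i$ are independent, so Hoeffding's decomposition [Hoe48] applies. Expanding at a fixed signal and then solving a triangular system is a device of Schramm and Wein [SW22], who use it for lower bounds on low-degree estimators. Here we use it to prove relaxation.

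Let $\Delta_if$ be the value of $f$ at $\omega_i=v_i$ minus its value at $\omega_i=\varnothing$. For $A\subseteq\{1,\dots,d\}$, define the coefficients

$$f_A(z,v_A)=\mathbb E\Big[\Big(\prod_{i\in A}\Delta_i\Big)f\;\Big|\;Z=z\Big],\qquad\bar f_A(v_A)=\int f_A(z,v_A)\,\gamma(\mathrm dz).$$

The conditional expectation averages the $\omega_i$ with $i\notin A$. In particular, $f_\emptyset=\mathbb E[f\mid Z]$. Put

$$w_A=\prod_{i\in A}p(v_i\mid F_i(z)),\qquad h_A=\int w_A\,\mathrm d\gamma,\qquad B_A=\prod_{i\in A}B(v_i).$$

Assumption 2.1 gives $B_A^{-1}\le w_A/h_A\le B_A$. Hence, for every function $\varphi$ of $z$,

$$\int|\varphi|^2w_A\,\mathrm d\gamma\le h_A\|\varphi\|^2_{[B_A]}\le B_A^2\int|\varphi|^2w_A\,\mathrm d\gamma .\tag{2.2}$$

For a family $a=(a_A(z,v_A))_A$, define two norms at each level $j$:

$$\|a\|_{j,\pm}^2=\varepsilon^j\sum_{|A|=j}\int B_A^{\pm2}\,\|a_A(\cdot,v_A)\|^2_{[B_A]}\,h_A\,\mathrm dv_A .$$

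Inside these norms, $f$, $\bar f$ and $\nabla f$ stand for the families $(f_A)$, $(\bar f_A)$ and $((\nabla f)_A)$.

The tail norm is used for the following reason. The posterior given $j$ observations can have a Poincaré constant exponential in $j$, and paying this at every level would be too expensive. The tail norm dominates the posterior $L^2$ norm, yet Lemma 1.1 costs only order $\sqrt{j\Lambda}$.

## 2.3. Proof of Theorem 2.1

*Proof.* Put $\kappa=\pi\sqrt{k\Lambda}$ and $r=\kappa\ell\sqrt{k\varepsilon\beta}$. By (2.1), $r\le1/16$. Write $a_j=\|f\|_{j,-}$ and $\eta=\sqrt2\,\kappa\|\nabla f\|_2$. We must bound $a_0=\|\mathbb E[f\mid Z]\|_2$. Fix $j<k$.

**Bounding the fluctuation.** Lemmas 2.1 and 2.2 below give

$$\|f-\bar f\|_{j,-}\le\eta+ra_{j+1}.\tag{2.3}$$

**Bounding the mean.** We test $f$ against a function of the observations,

$$G(\omega)=\sum_{A\subseteq S,\ |A|\le j}c_A(V_A),\qquad\text{where }c_A=B_A^{-2}\bar f_A\text{ for }|A|=j .$$

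Its coefficients vanish above level $j$. At the other levels they are

$$G_A(z,v_A)=c_A(v_A)+\sum_{U\supsetneq A,\ |U|\le j}\varepsilon^{|U\setminus A|}\int c_U(v_U)\,w_{U\setminus A}\,\mathrm dv_{U\setminus A}.$$

This system is triangular. Going down in $|A|$, we can therefore choose bounded functions $c_A$ such that $\bar G_A=0$ whenever $|A|<j$.

Put $\mu=\|\bar f\|_{j,-}$, so that $\|G\|_{j,+}=\mu$. Since $\nabla G=0$, repeated use of Lemma 2.2 gives

$$\|G\|_{l,+}\le r^{j-l}\mu\qquad(l\le j).$$

The hypothesis $\mathbb E[f\mid\omega]=0$ implies $\mathbb E[fG]=0$. By Lemma 2.1,

$$\tfrac34\mu^2\le\langle\bar f,G\rangle_j=-\langle f-\bar f,G\rangle_j-\sum_{l<j}\langle f,G\rangle_l\le\tfrac54\mu\Big(\|f-\bar f\|_{j,-}+\sum_{l<j}r^{j-l}a_l\Big).$$

Together with $a_j\le\mu+\|f-\bar f\|_{j,-}$ and (2.3), this yields

$$a_j\le3\eta+3ra_{j+1}+2\sum_{l<j}r^{j-l}a_l\qquad(j<k).\tag{2.4}$$

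**Solving the recursion.** Let $a^*=\max_{0\le j\le k}2^{-j}a_j$, so that $a_0\le a^*$. If the maximum is attained at some $j<k$, then (2.4) gives

$$a^*\le3\eta+6ra^*+2a^*\sum_{q\ge1}(r/2)^q\le3\eta+8ra^* .$$

Hence $a^*\le6\eta\le27\sqrt{k\Lambda}\,\|\nabla f\|_2$. Otherwise $a^*=2^{-k}a_k\le2^{1-k}\|f\|_2$, by Lemma 2.1. □

### Lemmas for Theorem 2.1

**Lemma 2.1** (Expansion). *Assume (2.1). There are bilinear forms $\langle\cdot,\cdot\rangle_j$ on families of level $j$ such that $\mathbb E[fg]=\sum_j\langle f,g\rangle_j$ for bounded $f,g$. For $j\le k$, the following hold.*

1. *$\|f\|_{j,-}\le\sqrt2\,\|f\|_2$, also for vector-valued $f$.*
2. *$|\langle a,a'\rangle_j|\le\frac54\|a\|_{j,-}\|a'\|_{j,+}$.*
3. *If $a$ does not depend on $z$ and $a'_A=B_A^{-2}a_A$, then $\langle a,a'\rangle_j\ge\frac34\|a\|_{j,-}^2$.*

*Proof.* Fix $z$. Let $\Pi_i$ be the orthogonal projection onto the constants in $L^2(p(\cdot\mid F_i(z)))$. For functions of $\omega_i$ alone, computing the covariance gives

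$$\mathbb E[fg]=\mathbb Ef\,\mathbb Eg+\varepsilon\langle\Delta_if,(I-\varepsilon\Pi_i)\Delta_ig\rangle .$$

Take the tensor product of these identities over $i$ and integrate over $z$. This proves the expansion, with

$$\langle a,a'\rangle_j=\varepsilon^j\sum_{|A|=j}\int\Big\langle a_A,\bigotimes_{i\in A}(I-\varepsilon\Pi_i)\,a'_A\Big\rangle_{L^2(w_A\mathrm dv_A)}\mathrm d\gamma .$$

**Item 1.** Since $I-\varepsilon\Pi_i\succeq(1-\varepsilon)I$, every term in the expansion of $\mathbb Ef^2$ is nonnegative. The second inequality in (2.2) then gives $(1-\varepsilon)^j\|f\|^2_{j,-}\le\mathbb Ef^2$, and $(1-\varepsilon)^k\ge1/2$. For vectors, sum the expansion over the components before applying (2.2).

**Items 2 and 3.** Write the inner product as $\langle B_A^{-1}a_A,\,Q_AB_Aa'_A\rangle$, where

$$Q_A=\bigotimes_{i\in A}(I-\varepsilon B\Pi_iB^{-1}).$$

The rank-one operator $B\Pi_iB^{-1}$ has norm at most $\beta$. Therefore $\|Q_A-I\|\le(1+\varepsilon\beta)^k-1\le1/4$. Item 2 follows from Cauchy–Schwarz and the first inequality in (2.2). For item 3, use $B_Aa'_A=B_A^{-1}a_A$ and $\int w_A\,\mathrm d\gamma=h_A$. □

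**Lemma 2.2** (Relation between consecutive levels). *Let $f$ be bounded and uniformly Lipschitz in $z$. For $j<k$ and either sign,*

$$\|f-\bar f\|_{j,\pm}\le\kappa\|\nabla f\|_{j,\pm}+r\|f\|_{j+1,\pm}.$$

*Proof.* The coefficient $f_A$ depends on $z$ through $f$ and through the laws of the averaged $\omega_i$. It is Lipschitz in $z$. Since $\int\partial_xp\,\mathrm dv=0$, differentiation gives, almost everywhere,

$$\nabla f_A=(\nabla f)_A+R_A,\qquad R_A=\varepsilon\sum_{i\notin A}\nabla F_i(z)\int f_{A\cup i}\;\partial_xp(v_i\mid F_i(z))\,\mathrm dv_i .$$

The predictive density $q_i=h_{A\cup i}/h_A$ is a mixture of the densities $p(v_i\mid x')$. Hence $|\partial_xp|\le Bq_i$ and $\int B^4q_i\,\mathrm dv_i\le\beta$. The Lipschitz property gives $|\sum_ic_i\nabla F_i|^2\le\ell^2\sum_ic_i^2$ for all scalars $c_i$. By Cauchy–Schwarz,

$$|R_A|^2\le\varepsilon^2\ell^2\beta\sum_{i\notin A}\int B(v_i)^{\pm2}f_{A\cup i}^2\,q_i\,\mathrm dv_i .$$

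Integrate against a density $\rho\le B_A$ and use $B_A\le B_{A\cup i}$. This gives

$$\|R_A\|^2_{[B_A]}\le\varepsilon^2\ell^2\beta\sum_{i\notin A}\int B(v_i)^{\pm2}\|f_{A\cup i}\|^2_{[B_{A\cup i}]}\,q_i\,\mathrm dv_i .$$

Multiply by $\varepsilon^jB_A^{\pm2}h_A$, integrate over $v_A$, and sum over $A$. Each set of size $j+1$ occurs $j+1\le k$ times, so

$$\|R\|_{j,\pm}^2\le k\varepsilon\ell^2\beta\,\|f\|_{j+1,\pm}^2 .$$

Finally, $B_A\le e^{k\Lambda}$, so Lemma 1.1 gives $\|f_A-\bar f_A\|_{[B_A]}\le\kappa\|\nabla f_A\|_{[B_A]}$. The triangle inequality completes the proof. □

# 3 Sampling Algorithm

In this chapter we add the observations one at a time, as in [Cho02]. Between attempts, the noise is refreshed with the preconditioned Crank–Nicolson (pCN) chain [Cot+13]. Weak Poincaré inequalities were combined with annealing in [Hua+24]. In our scheme, each stage only needs one given function to relax.

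## 3.1. Algorithm Overview

Let $\nu^i$ be the law of $Z$ given $\omega_1,\dots,\omega_i$, and put $\bar p(v)=\max_xp(v\mid x)$. A lazy pCN step of size $s$ stays in place with probability $1/2$. Otherwise it proposes $z'=\sqrt{1-s^2}\,z+s\zeta$, with $\zeta\sim\gamma$. It accepts with probability $\alpha(z,z')$, the minimum of one and the likelihood ratio of $z'$ to $z$.

**Algorithm 1.**
***Input:*** *observations $\omega$, step size $s$, number of steps $t$.*

1. *(**Initial step**) Draw $z\sim\gamma$. Perform steps 2 and 3 for each $i\in S$, in increasing order.*
2. *(**Acceptance step**) With probability $p(V_i\mid F_i(z))/\bar p(V_i)$, move on to the next index.*
3. *(**Refresh step**) Otherwise, update $z$ by $t$ lazy pCN steps targeting $\nu^{i-1}$, and return to step 2.*

***Output:*** *the final $z$.*

## 3.2. Consistency at Polynomial Cost

**Theorem 3.1** (Error and cost). *Let Assumption 2.1 hold, let $\delta\in(0,1/2]$, and suppose that (2.1) holds with $k=\lceil2\log_2(d/\delta)\rceil$. Choose*

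$$s=\frac{2^{-k}}{112\sqrt{k\Lambda\beta}\,\ell^2dn},\qquad t=\lceil s^{-4}\rceil .\tag{3.1}$$

*Then Algorithm 1 has error at most $\delta$. Its expected number of evaluations of $F$ is at most $1+dt$, which is polynomial in $n,d,\ell,\beta,\Lambda$ and $1/\delta$.*

*Proof.* Consider stage $i$, with $\omega_i=v$. Write $\nu=\nu^{i-1}$, let $P$ be its lazy pCN kernel, and put $g_v=p(v\mid F_i(\cdot))/\bar p(v)$. Since $1/B(v)\le g_v\le1$, the expected number of refresh steps is at most $B(v)$. This proves the cost bound, because $\mathbb E[\mathbf 1_{i\in S}B(V_i)]\le\varepsilon\beta\le1$.

Let $\mathcal K$ map the density of the state before the stage to its density afterwards, both with respect to $\nu$. It is a contraction on $L^1(\nu)$. Conditioning on the first acceptance step and using reversibility gives $\mathcal K1=g_v+\mathcal KP^t(1-g_v)$. Rearranging,

$$\nu(g_v)\,\mathcal K1-g_v=\mathcal K\big(\nu(g_v)-P^tg_v\big).$$

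The density of $\nu^i$ is $g_v/\nu(g_v)$. A stage started from $\nu^{i-1}$ therefore has total variation error at most

$$\frac{\|P^tg_v-\nu(g_v)\|_{L^1(\nu)}}{2\nu(g_v)}.$$

Given the earlier observations, $V_i$ has density $\bar p(v)\nu(g_v)$, so the denominator cancels on averaging. For each $v$, apply Lemma 3.1 to $g_v$ in the model formed by the first $i-1$ coordinates. The average error of the stage is at most

$$\frac\varepsilon2\int\bar p(v)\,2^{1-k/2}\,\mathrm dv\le\varepsilon\beta\,2^{-k/2}\le\frac\delta d .$$

Markov kernels contract total variation, so the errors of the $d$ stages add. □

### Lemma for Theorem 3.1

**Lemma 3.1** (Relaxation of a fixed function). *Assume (2.1) and (3.1). Let $g:\mathbb R^n\to[0,1]$ be measurable and not depend on $\omega$. If $P_\omega$ is the lazy pCN kernel for $\nu_\omega$, then*

$$\mathbb E\,\|P_\omega^tg-\nu_\omega(g)\|^2_{L^2(\nu_\omega)}\le2^{2-k}.$$

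*The same holds if only a fixed subset of the coordinates can be observed.*

*Proof.* Put $f=P_\omega^tg-\nu_\omega(g)$, so that $|f|\le1$ and $\mathbb E[f\mid\omega]=0$. Let $Z'$ be a pCN proposal from $Z$. The kernel $P_\omega$ is self-adjoint with spectrum in $[0,1]$. On that interval, $x^{2t}\le x^t$ and $x^{2t}(1-x)\le1/(2t)$. Since $Z\sim\nu_\omega$ given $\omega$, it follows that

$$\mathbb Ef^2\le\mathbb E[gf],\qquad\mathbb E\big[\alpha(Z,Z')(f(Z')-f(Z))^2\big]\le2/t .\tag{3.2}$$

**Removing the acceptance probability.** The log-likelihood changes by at most $\ell|Z'-Z|(\sum_{i\in S}B(V_i)^2)^{1/2}$. Moreover, $\mathbb E|Z'-Z|^4\le12n^2s^4$. Markov's inequality for the fourth power gives $\mathbb P(\alpha<1/e)\le12\beta\ell^4d^2n^2s^4$. Hence

$$D:=\mathbb E(f(Z')-f(Z))^2\le\frac{2e}t+4\,\mathbb P(\alpha<1/e)\le64\beta\ell^4d^2n^2s^4 .$$

**Smoothing.** Let $\tilde f(z,\omega)$ be the mean of $f(z',\omega)$ over the proposal from $z$. Gaussian integration by parts gives

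$$\nabla\tilde f(z)=\frac{\sqrt{1-s^2}}s\,\mathbb E\big[\zeta\,(f(z')-f(z))\big].$$

Thus $\tilde f$ is uniformly Lipschitz, and $\|\nabla\tilde f\|_2\le\sqrt D/s$. Put $f^\circ=\tilde f-\nu_\omega(\tilde f)$. Then $\|f^\circ\|_2\le1$ and $\|f^\circ-f\|_2\le\|\tilde f-f\|_2\le\sqrt D$. Applying Theorem 2.1 to $f^\circ$ and using (3.2),

$$\mathbb Ef^2\le\sqrt D+\|\mathbb E[f^\circ\mid Z]\|_2\le\frac{28\sqrt{k\Lambda D}}s+2^{1-k}\le2^{2-k}.$$

Deleting coordinates preserves all the hypotheses, which gives the last claim. □

# 4 Application to Scenario Generation

In this chapter we treat randomly placed, noisy versions of the three types of condition considered in [Boc25]. Throughout, $\delta\in(0,1/2]$ and $\sigma\in(0,1]$.

## 4.1. Mask Conditions

**Theorem 4.1** (Gaussian observations). *In Definition 1.1, let $V_i=F_i(Z)+\sigma\xi_i$, with independent standard normal $\xi_i$. If*

$$\varepsilon\ell^2\le e^{-C/\sigma^2}\log^{-5/2}(d/\delta),$$

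*then error $\delta$ is attained with $e^{C/\sigma^2}\mathrm{poly}(n,d,\ell,1/\delta)$ expected evaluations of $F$.*

*Proof.* Put $u=1+\sigma\sqrt{2\log(d/\delta)}$, and replace every observation with $|V_i|>u$ by a symbol $*$. With probability at least $1-\delta$, nothing is replaced and the posterior is unchanged.

For $|v|\le u$ we have $|\partial_x\log p(v\mid x)|\le\lambda(v):=(2+|v|)/\sigma^2$. The mean excess of a Gaussian variable over a level beyond its mean is at most its standard deviation. Therefore

$$|\partial_x\log p(*\mid x)|\le\sigma^{-2}\,\mathbb E\big[1+|V|\;\big|\;|V|>u\big]\le\lambda(*):=(2+u)/\sigma^2 .$$

Since $[0,1]$ has length one, the first two inequalities of Assumption 2.1 hold with $B=e^{2\lambda}$. We may take

$$\Lambda=\frac{2(2+u)}{\sigma^2},\qquad\beta=2e^{56/\sigma^2}\ge\mathbb Ee^{8(3+\sigma|\xi_1|)/\sigma^2}.$$

The hypothesis now implies (2.1). Theorem 3.1 gives error at most $2\delta$, and we replace $\delta$ by $\delta/2$. □

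## 4.2. Frequency Domain Conditions

Transform coefficients do not have a dimension-free range. With heavy-tailed observation noise, no such range is needed.

**Corollary 4.1.** *Let $F:\mathbb R^n\to\mathbb R^d$ be $\ell$-Lipschitz, with $\ell\ge1$, and let $U$ be orthogonal, for example the normalized discrete cosine transform. Observe each coordinate of $UF(Z)$ with probability $\varepsilon$, in standard Cauchy noise. If $\varepsilon\le c\,\ell^{-13}\log^{-9}(d/\delta)$, then error $\delta$ is attained at expected cost $\mathrm{poly}(n,d,\ell,1/\delta)$.*

*Proof.* Draw an independent $Z_0\sim\gamma$, and put $R=2\ell\sqrt{\log(2d/\delta)}$. By Gaussian concentration, all coordinates of $UF(Z)-UF(Z_0)$ lie in $[-R,R]$ with probability at least $1-\delta$. Clipping them to this interval changes the joint law of $(Z_0,Z,\omega)$ by at most $\delta$.

After rescaling to $[0,1]$, the clipped map is $1$-Lipschitz. Its likelihood ratios are at most $10R^2$, and $|\partial_x\log p|\le2R$. Theorem 3.1 applies with $B=20R^3$ and gives total error at most $3\delta$. Replace $\delta$ by $\delta/3$. □

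## 4.3. Inequality Conditions

**Corollary 4.2.** *In Definition 1.1, let $V_i=\mathbf 1\{F_i(Z)+\sigma\xi_i\le y\}$ for a level $y\in[0,1]$. The conclusion of Theorem 4.1 holds if $\varepsilon\ell^2\le e^{-C/\sigma^2}\log^{-2}(d/\delta)$.*

*Proof.* Both outcomes have probability at least $\Phi(-1/\sigma)$, where $\Phi$ is the normal distribution function. Also $|\partial_xp|\le1/\sigma$. Apply Theorem 3.1 with $B=1/(\sigma\Phi(-1/\sigma))$. □

# 5 Limits of Dimensional Scalability

In this chapter we show that $\varepsilon\ell^2$ is the right parameter. As in [Gup+24], we make conditioning invert a function. Repeating the function's output makes it visible through a random mask.

**Theorem 5.1** (Lower bound). *Consider Gaussian observations with $\sigma\in(0,1]$, and let $d$ be sufficiently large. Suppose that $\varepsilon\le1/2$, $\ell\le\sqrt d$ and $\varepsilon\ell^2\ge\log^7d$, and put $n=\lceil\log^2d\rceil$. Suppose an algorithm accesses $F$ only through evaluations, and uses at most $2^{n/8}$ of them on average for each $F$. Then for some $\ell$-Lipschitz $F:\mathbb R^n\to[0,1]^d$, its average total variation distance from the conditional law of $F(Z)$ is at least $1/2$.*

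*Proof.* **Construction.** Let $\mathrm{sg}(z)\in\{0,1\}^n$ be the sign pattern of $z$, and put $\chi(z)=\min\{1,100n\min_j|z_j|\}$. For a permutation $\pi$ of $\{0,1\}^n$, define

$$F(z)=\chi(z)\big(\mathrm{sg}(z),\underbrace{\pi(\mathrm{sg}(z)),\dots,\pi(\mathrm{sg}(z))}_{q\text{ copies}},0,\dots,0\big),\qquad q+1=\Big\lfloor\frac{\ell^2}{10^4n^3}\Big\rfloor .$$

This fits in $d$ coordinates. It is $\ell$-Lipschitz on each orthant and vanishes on their boundaries, so it is $\ell$-Lipschitz. Moreover, $\mathbb P(\chi(Z)=1)\ge0.99$.

**A conditional sample inverts $\pi$.** We have $\varepsilon q\ge c\log d$. On $\{\chi(Z)=1\}$, averaging the observed copies therefore recovers every bit of $\pi(\mathrm{sg}(Z))$, except with probability $O(nd^{-c})$. So there is a function $\widehat X_\pi(\omega)$ such that, with probability at least $0.98$, both $\chi(Z)=1$ and $F(Z)=\widehat X_\pi(\omega)$.

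An algorithm with error below $1/2$ outputs $\widehat X_\pi(\omega)$ with probability at least $0.48$. It thus finds $\mathrm{sg}(Z)$ with probability at least $0.46$.

**Inversion is expensive.** Choose $\pi$ uniformly. Reveal the mask, the observation noise, all $|Z_j|$, the string $\pi(\mathrm{sg}(Z))$, and the bits of $\mathrm{sg}(Z)$ whose positions lie in $S$. These determine $\omega$.

With probability $1-o(1)$, at least $n/4$ bits remain hidden, and they are uniform. Each evaluation reveals at most one value of $\pi$. Until $\mathrm{sg}(Z)$ is queried, it stays uniform on the unqueried candidates. Hence $Q$ evaluations find it with probability at most $(Q+1)2^{-n/4}+o(1)$. By Markov's inequality, the algorithm exceeds $Q=2^{n/5}$ with probability $o(1)$. Its success probability is therefore $o(1)$, so its error is at least $1/2$ for some $\pi$. □

**Remark 5.1** (Randomness and noise are both needed). Take $q=\lceil\log d\rceil$ and observe exactly the repeated coordinates. The same proof then gives hardness for a *fixed* mask, with $m$ and $\ell$ polylogarithmic in $d$.

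For *noiseless* observations, let every coordinate after the first $n$ equal $\chi(z)$ times an injective real encoding of $\pi(\mathrm{sg}(z))$. Scale $F$ down until it is $1$-Lipschitz. One exact observation then reveals the string, and the argument applies again.

# 6 Discussion

## 6.1. Assumptions

The error is averaged over masks and observations drawn from the model. The results give no guarantee for a prescribed stress scenario of very small probability.

For Gaussian noise, we need bounded outputs, and the constants are exponential in $1/\sigma^2$. We do not know whether either restriction can be removed.

The Lipschitz constant is global, and the bound (1.1) is exponential in $KT$. The results are informative when $\ell^2$ is much smaller than $d$, so that no direction carries a large part of the possible variance. The polynomial in Theorem 3.1 has a high degree, which we have not optimized.

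## 6.2. Outlook

A polylogarithmic gap remains between Theorems 4.1 and 5.1. In particular, it is open whether a small constant fraction of the coordinates can be conditioned on when $\ell$ and $\sigma$ are fixed.

# 7 Conclusion

For bounded Lipschitz samplers and a fixed noise level, consistent conditioning on a random mask has polynomial cost up to $d/\ell^2$ observations, apart from logarithmic factors. Beyond that scale, no black-box method has polynomial cost for all such samplers.
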